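# Equilibria for Games with Ranked Costs and Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutierrez, Murano, Perelli, Rubin, Steeples and Wooldridge showed that the existence of a finite-state strict ε Nash equilibrium is decidable when each agent ranks an LTL goal above one mean-payoff objective. We study lexicographic lists of such objectives. Each is a reward to be maximised or a cost to be minimised, and both are measured by the lower limit of the average. If rewards rank above costs, the problem remains decidable. If three costs rank above the rewards, it is at least as hard as Hilbert's tenth problem over ℚ, already for two agents. By a 2026 preprint of Bhargava and Burungale, it is then undecidable for a fixed number of rewards. For strategies with unrestricted memory we prove, without number theory, that two agents and four quantitative objectives make the problem $\Pi^1_1$-hard. We also construct a two-agent game with four such objectives that has Nash equilibria, none of them hyperarithmetical.

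## 1 Introduction

Equilibrium analysis asks which behaviours of a multi-agent system persist when its components act in their own interest. Whether this can be answered algorithmically depends on how the interests are described. Gutierrez et al. [7] give each agent a goal in Linear Temporal Logic (LTL) and break ties by a mean-payoff reward. They prove that the existence of a finite-state strict ε Nash equilibrium is 2ExpTime-complete, although deviating agents may use infinite memory. They propose richer preferences and infinite-state equilibria for further study.

The most direct enrichment is to go on breaking ties. A robot may care about its task first, then about wear, and then about throughput. Some of these quantities are costs and others are rewards. Remark 1 of [7] observes that a cost is not the same as a negated reward, because averages need not converge. It suggests working with negated weights all the same, partly because the two agree on the outcomes of finite-state profiles.

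We show that, for lists of objectives, decidability depends on this difference. A deviating agent can make its averages oscillate, and so make several costs vanish at different times.

**Contributions.** We prove three results.

1. With three costs ranked above a list of rewards, Hilbert's tenth problem over ℚ reduces to the finite-state problem of [7] for two agents. Given the recent preprint [3], the problem is undecidable for a fixed number of rewards (Theorem 1).
2. With rewards ranked above costs, the same problem is decidable for any number of agents and objectives (Theorem 2).
3. With unrestricted memory, two agents and an alternating list of four objectives, existence is $\Pi^1_1$-hard for strict ε equilibria and $\Sigma^1_1$-hard for ordinary ones. Ordinary equilibria may exist without any being hyperarithmetical (Theorem 3).

The paper is organised in this way:

- Section 2 sets up the model and two tools.
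- Sections 3, 4 and 5 prove the three theorems.
- Section 6 compares them with earlier work.
- Section 7 lists what remains open.

## 2 Game Structures

**Arenas and strategies.** We follow [7]. An arena has finite sets of agents, actions and states, an initial state, and a transition function $\tau$. This function maps a state and a *decision*, which is one action per agent, to a state. A strategy maps finite sequences of decisions to actions. It is *finite-state* if a finite automaton with output computes it. A profile $\vec\sigma$ determines an execution $\pi_{\vec\sigma}$.

**Ranked payoffs.** For an integer weight function $\kappa$ on states, $\mathsf{mp}(\kappa)$ denotes the lower limit of the averages of $\kappa$ along an execution. Each agent $a$ has an LTL goal and a non-empty list $\kappa_1,\dots,\kappa_k$ of weight functions, each marked as a reward ($\mathsf R$) or a cost ($\mathsf C$). The word formed by the marks is the agent's *type*. A game has a given type if all its agents do.

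The payoff of $a$ is $\mathsf{pay}_a=(b,y_1,\dots,y_k)$. Here $b\in\{\bot,\top\}$ tells whether the goal holds, and

$$y_i=\mathsf{mp}(\kappa_i)\ \text{ for a reward},\qquad y_i=-\mathsf{mp}(\kappa_i)\ \text{ for a cost}.$$

Payoffs are compared in the lexicographic order $\prec$, with $\bot$ below $\top$. The games of [7] are those of type $\mathsf R$. A cost measured by the *upper* limit is a negated reward, and counts as $\mathsf R$.

**Example.** A robot can use either of two tools at every step, and cost $c_i$ is 1 when it uses tool $i$ and 0 otherwise. Every periodic behaviour has $\mathsf{mp}(c_1)+\mathsf{mp}(c_2)=1$. Using the tools in turn, for rapidly growing stretches, gives $\mathsf{mp}(c_1)=\mathsf{mp}(c_2)=0$.

**Equilibria and decision problems.** Throughout, $\epsilon>0$ is rational, and adding $\epsilon$ to a payoff adds it to every $y_i$. A profile $\vec\sigma$ is a *strict ε Nash equilibrium* if every unilateral deviation by an agent $a$, finite-state or not, gives $a$ a payoff $\prec\mathsf{pay}_a(\pi_{\vec\sigma})+\epsilon$. It is a *Nash equilibrium* if every such deviation gives a payoff $\preceq\mathsf{pay}_a(\pi_{\vec\sigma})$. The problem *FSNE$^\epsilon$-emptiness* asks whether a game has a finite-state strict ε Nash equilibrium.

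**Contests.** A *contest* is a finite turn-based game graph with an initial vertex, integer weight vectors on its edges, and a type. Its players are the *deviator*, who receives the payoff $(y_1,\dots,y_k)$, and the *punisher*. It becomes an arena if states record the last edge taken and the action of the waiting player is ignored.

**Lemma 1.** *From a contest $H$ and $y\in\mathbb Q^k$ one can compute a two-agent game $G(H,y)$ of the same type such that:*

1. *it has a strict ε Nash equilibrium iff the punisher can force a payoff $\prec y+\epsilon$ in $H$;*
2. *it has a Nash equilibrium iff the punisher can force a payoff $\preceq y$ in $H$.*

*Both equivalences also hold with "finite-state" on both sides. Such a punishing strategy is computable from any equilibrium.*

*Proof.* In the initial state both agents choose a bit. If the bits differ, $H$ is played. If they agree, the play enters a closed cycle of states labelled $\mathit{out}$, whose weights give the deviator the payoff $y$. The deviator's goal is $\mathsf{true}$. The punisher has the goal $\mathsf F\,\mathit{out}$ and zero weights.

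No equilibrium enters $H$, since the punisher would flip his bit. In a profile that reaches $\mathit{out}$, he has his best payoff. The deviator can then obtain $y$, or the payoff of any play of $H$ consistent with the punisher's continuation, and nothing else. All claims follow. ∎

**Paths in a graph.** Strongly connected graphs are assumed to have an edge. For such a graph $S$ with weight vectors, let $K(S)$ be the convex hull of the mean weights of its simple cycles. The next fact is standard [1, 6].

**Lemma 2.** *Means of closed walks in $S$, and accumulation points of the averages along infinite paths in $S$, lie in $K(S)$.*

*Conversely, let $v_1,\dots,v_s$ be rational convex combinations of means of closed walks. Then some path visits every vertex of $S$ infinitely often, has each $v_i$ as an accumulation point of its averages, and has no accumulation point outside their convex hull.*

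*Proof.* The first claim follows by decomposition into simple cycles. For the second, fix a tour of all vertices. Insert into it $n$ copies of a fixed multiset of closed walks with mean $v_i$. This gives a closed walk $W_{i,n}$ of length $\Theta(n)$ and weight $|W_{i,n}|v_i+O(1)$.

Follow $W_{i_1,1}W_{i_2,2}\cdots$, where $i_n$ cycles through $1,\dots,s$ in sufficiently long constant stretches. During block $n$, the elapsed time is $\Theta(n^2)$. The errors and the unfinished block contribute only $O(n)$. ∎

## 3 FSNE$^\epsilon$-Emptiness is Undecidable when Costs Rank above Rewards

The following result is used only in the last sentence of Theorem 1.

**Theorem A** (Bhargava and Burungale [3, Corollary 1.2(3)]). *For some $N$, it is undecidable whether a quartic polynomial in $N$ variables with integer coefficients has a rational zero.*

**Theorem 1.** *Fix $\epsilon>0$. From an integer polynomial $f$ one can compute a two-agent game of type $\mathsf C^3\mathsf R^m$ that has a finite-state strict ε Nash equilibrium iff $f$ has a rational zero. The number $m$ depends only on the degree and the number of variables of $f$. Hence, by Theorem A, there is an $m$ for which FSNE$^\epsilon$-emptiness is undecidable for two-agent games of type $\mathsf C^3\mathsf R^m$.*

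We first replace $f$ by inequalities between ratios. We then build a contest in which the punisher chooses ratios through the frequencies of his answers.

### 3.1 Replacing polynomials by ratio systems

A *ratio system* has unknowns $\xi=(\xi_0,\dots,\xi_n)$ and two kinds of constraints:

- *linear constraints* $\ell\cdot\xi\le0$, where $\ell$ is an integer vector;
- *ratio constraints* $(i,j,k,l)$, meaning $\xi_k/\xi_l\le\xi_i/\xi_j$.

For every $i$, the system must contain $\xi_0-\xi_i\le0$ and the trivial ratio constraints $(i,0,i,0)$ and $(0,i,0,i)$. A *solution* is a rational vector that satisfies all constraints and has $\xi_0=1$.

Let $f$ have degree $d$. Write each variable as the difference of two new variables that are at least 1. Take one unknown $\xi_\mu$ for every monomial $\mu$ of degree at most $d$ in the new variables, with $\xi_0$ standing for 1. Then $f=0$ is a pair of linear constraints, and each identity $\xi_{\mu\nu}/\xi_\mu=\xi_\nu/\xi_0$ is a pair of ratio constraints. Add the mandatory constraints. The resulting system has a solution iff $f$ has a rational zero.

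### 3.2 Reducing ratio systems to contests

The contest has three costs $c_0,c_1,c_2$ and two blocks of rewards, $r=(r_0,\dots,r_n)$ and $r'=(r'_0,\dots,r'_n)$. They are ranked as

$$c_0,c_1,c_2,\quad r_1,\dots,r_n,\ r'_1,\dots,r'_n,\quad r_0,\ r'_0.$$

The deviator owns the initial vertex. It has loops *rest*, *supply 1* and *supply 2*, and a loop for each linear constraint. For each ratio constraint, a *question* edge leads to a vertex of the punisher, from which two *answer* edges lead back. Below, $e_i$ is a unit vector and $\mathbf 1$ is the all-ones vector.

| Edge | $(c_0,c_1,c_2)$ | $r$ | $r'$ |
|---|---|---|---|
| rest | $(0,1,1)$ | $e_0$ | $e_0$ |
| supply 1 | $(1,0,1)$ | $0$ | $\mathbf 1$ |
| supply 2 | $(1,1,0)$ | $\mathbf 1$ | $0$ |
| constraint $\ell\cdot\xi\le 0$ | $(1,0,0)$ | $\ell$ | $\ell$ |
| question $(i,j,k,l)$ | $(1,0,0)$ | $0$ | $0$ |
| its first answer | $(1,0,0)$ | $-e_i$ | $e_k$ |
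| its second answer | $(1,0,0)$ | $e_j$ | $-e_l$ |

**Proposition 1.** *The punisher has a finite-state strategy forcing a payoff $\preceq0$ iff the ratio system has a solution.*

*Proof.* Let $\xi$ be a solution. For each question $(i,j,k,l)$, choose positive integers $p,q$ with $q/p=\xi_i/\xi_j$. The punisher keeps a separate cyclic counter for this question, and gives $p$ first answers and $q$ second answers in every period. One period contributes $-p\xi_i+q\xi_j=0$ to $\xi\cdot r$ and $p\xi_k-q\xi_l\le0$ to $\xi\cdot r'$.

Write bars for averages over the first $t$ steps. The table gives, for some constant $B$,

$$\xi\cdot\bar r\le B\bar c_1+B/t,\qquad \xi\cdot\bar r'\le B\bar c_2+B/t.\tag{1}$$

Suppose a consistent play has payoff $\succ0$. Costs are non-negative, so all three have mean-payoff 0. Since $\mathsf{mp}(c_0)=0$, the frequency of *rest* tends to 1 along a subsequence. Thus $\mathsf{mp}(r_i),\mathsf{mp}(r'_i)\le0$ for $i\ge1$. As the payoff is $\succ0$, these values are all 0.

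Along a subsequence with $\bar c_1\to0$, inequality (1) now gives

$$\bar r_0\le-\sum_{i\ge1}\xi_i\bar r_i+o(1)\le o(1).$$

So $\mathsf{mp}(r_0)\le0$, and likewise $\mathsf{mp}(r'_0)\le0$. No entry of the payoff is positive, which is a contradiction.

Conversely, fix a finite-state strategy forcing a payoff $\preceq0$. Let $S$ be a reachable bottom strongly connected component of its product with the contest. By repeating any one option at the initial vertex, the deviator produces a closed walk in $S$ that uses only this option. Fix one such walk per option. Let $V$ be the set of total $r$-weights of the walks that belong to linear or ratio constraints. By Farkas' lemma over ℚ, one of the following holds:

- (a) some rational $\alpha\ge0$ with $\alpha_0=1$ has $\alpha\cdot v\le0$ for all $v\in V$;
- (b) some non-negative rational combination of $V$ is componentwise at least $e_0$.

Assume (b). Add enough copies of *supply 1* to make the $r'$-weight non-negative too, and divide by the total length. Call the resulting mean vector $v_1$. Let $v_0$ and $v_2$ be the weights of *rest* and *supply 2*. Each $v_i$ has $c_i=0$, non-negative rewards, and $r_0>0$. Lemma 2 yields a consistent play in which all costs have mean-payoff 0, all rewards have non-negative mean-payoff, and $\mathsf{mp}(r_0)>0$. Its payoff is $\succ0$, which is impossible.

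So (a) holds. Exchanging the blocks gives a vector $\beta$ with the same properties for $r'$. Both $\alpha$ and $\beta$ satisfy the linear constraints, so their entries are at least 1.

Suppose the walk for $(i,j,k,l)$ has $p$ first answers and $q$ second answers, where $p+q>0$. Then $q\alpha_j\le p\alpha_i$ and $p\beta_k\le q\beta_l$. Hence $p>0$ and

$$\beta_k/\beta_l\le q/p\le\alpha_i/\alpha_j.$$

The trivial ratio constraints give $\beta_i\le\alpha_i$ and $1/\beta_i\le1/\alpha_i$. Therefore $\alpha=\beta$, and this vector is a solution. ∎

### 3.3 Putting the Steps Together

Append a last reward that is identically 0, and call the resulting contest $H$. It has type $\mathsf C^3\mathsf R^{2n+3}$. Let $y=(-\epsilon,\dots,-\epsilon,0)$. A payoff of $H$ is $\prec y+\epsilon=(0,\dots,0,\epsilon)$ iff it is $\preceq0$. Section 3.1, Proposition 1 and Lemma 1 show that $G(H,y)$ satisfies Theorem 1. ∎

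**Remark 1.** Taking $y=0$ proves the same theorem for ordinary finite-state Nash equilibria. It also proves it for the convention that adds $\epsilon$ only to the last entry.

**Remark 2.** Every edge has $c_0+c_1\ge1$, so every ultimately periodic play of $H$ has payoff $\prec0$. If the costs are replaced by negated rewards, the same holds for all plays. Either restricting deviations to finite memory or negating the costs would therefore create an equilibrium for every $f$.

## 4 FSNE$^\epsilon$-Emptiness is Decidable when Rewards Rank above Costs

**Theorem 2.** *Given $\epsilon>0$ and a game in which every agent has a type of the form $\mathsf R^p\mathsf C^q$, one can decide whether a finite-state strict ε Nash equilibrium exists.*

We compute the best deviation in a graph, describe the thresholds that finite-state punishments enforce, and then search for an equilibrium path.

As in [7, Section 3.1], we first take the product with deterministic parity automata for the goals. This leaves strategies and payoffs unchanged. A goal now holds iff the top priority seen infinitely often is even, so payoffs are independent of finite prefixes. Below, *definable* means defined by a first-order formula over $(\mathbb Q,+,<,1)$ that we can compute.

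### 4.1 Best deviations in a graph

Fix an agent $a$. Let $r$ be its vector of rewards and $u_1,\dots,u_q$ its negated costs. The cost entries of its payoff are the upper limits of the averages of the $u_j$.

For a strongly connected graph $S$, let $r^*$ be the lexicographic maximum of $r$ on $K(S)$. Let $F$ be the face on which it is attained, and put

$$\mathrm{best}(S)=\big(r^*,\ \max_Fu_1,\ \dots,\ \max_Fu_q\big).$$

For $z=(z_0,z_1,\dots,z_q)\in\mathbb Q^p\times\mathbb Q^q$, define the convex sets

$$D_0=\{r\prec z_0\},\qquad D_j=\{(r,u_j)\prec(z_0,z_j)\}\cap\bigcap_{1\le i<j}\{(r,u_i)\preceq(z_0,z_i)\}\quad(1\le j\le q).$$

**Lemma 3.** *The greatest quantitative payoff of a path in $S$ is $\mathrm{best}(S)$. It is attained by a path that visits every vertex infinitely often. Moreover, $\mathrm{best}(S)\prec z$ iff some $D_j$ contains the means of all closed walks in $S$.*

*Proof.* The first reward of a path is at most $r_1^*$. If equality holds, all accumulation points lie on the face $r_1=r_1^*$. Repeating this argument shows that the rewards are $\preceq r^*$, with equality only if all accumulation points lie in $F$. This gives the upper bound.

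To attain it, apply Lemma 2 to the vertices of $F$. For the last claim, note that $(r^*,\max_Fu_i)$ is the lexicographic maximum of $(r,u_i)$ over the means of closed walks. ∎

### 4.2 Finite-state punishments

Consider the turn-based game in which the coalition of the other agents chooses its actions and $a$ then replies. Intermediate vertices repeat the weights and priority of the current state. Fix a threshold $(b,z)$. The coalition *wins* from a vertex if it has a finite-state strategy forcing $\mathsf{pay}_a\prec(b,z)$.

Call a closed walk *$j$-safe* if its mean lies in $D_j$ and, in case $b=\bot$, its top priority is odd. Call a finite-state strategy $j$-safe if all reachable closed walks in its product with the game are $j$-safe. By Lemma 3, such a strategy wins. The next proof follows Velner [12, Lemma 1]; see also Kopczyński [9].

**Lemma 4.** *In a finite game graph, the coalition has a $j$-safe strategy from $v$ iff, for every positional strategy of $a$, some $j$-safe closed walk remains reachable from $v$. This condition on $z$ is definable.*

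*Proof.* A $j$-safe strategy played against a positional one yields such a walk. For the converse, use induction on the number of edges. If $a$ has no choices, the coalition follows a lasso.

Otherwise, split the edges leaving some vertex $x$ of $a$ into two non-empty sets. The two smaller games have $j$-safe strategies $\sigma_1,\sigma_2$ from $v$. If one of them never reaches $x$, use it. If both can reach $x$, start $\sigma_1$, and keep $\sigma_2$ suspended in a configuration that it can reach at $x$. Whenever $a$ leaves $x$, resume the strategy to which the chosen edge belongs.

A closed walk of the combined strategy splits into closed walks of $\sigma_1$ and $\sigma_2$, one of them possibly empty. It is $j$-safe, because $D_j$ is convex and the maximum of odd numbers is odd.

For definability, enumerate the positional strategies and the reachable strongly connected edge sets $E$. The means of closed walks with edge set exactly $E$ are the weights of the positive rational circulations on $E$ of total mass 1. ∎

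**Proposition 2.** *For every vertex and each $b$, the set of $z$ for which the coalition wins is definable.*

*Proof.* Let $W(U)$ be the winning set when play is confined to a subarena $U$. Let $\mathrm{Attr}_U(X)$ be the set from which the coalition can force a visit to $X$ within $U$. Call $v\in U$ a *seed* if one of the following holds:

- (i) there is a $j$-safe strategy from $v$ in $U$, for some $j$;
- (ii) $b=\top$, and $v$ lies in a subarena $T\subseteq U$ that $a$ cannot leave in $U$, whose top priority $d$ is odd, and for which $W(T')=T'$, where $T'=T\setminus\mathrm{Attr}_T(\text{priority }d)$.

Seeds are winning. In case (ii), the coalition stays in $T$, moves towards priority $d$ in the attractor, and starts a winning strategy for $T'$ whenever $T'$ is entered. Every play either sees $d$ infinitely often or eventually follows such a strategy.

Conversely, suppose $W(U)\neq\emptyset$. Take a reachable bottom component $S$ of the product with a winning strategy.

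- If $b=\bot$, then all closed walks in $S$ have odd top priority, and $\mathrm{best}(S)\prec z$. By Lemma 3, restarting the strategy in $S$ gives (i).
- If $b=\top$ and the top priority of $S$ is even, then again $\mathrm{best}(S)\prec z$, which gives (i).
- Otherwise, let $T$ be the projection of $S$ to $U$. As $S$ is a bottom component, $a$ cannot leave $T$. Restarted in $S$ over a vertex of $T'$, the strategy stays in $T'$ as long as $a$ does, and wins. This gives (ii).

So $W(U)=\emptyset$ if there is no seed. If $v$ is a seed, then

$$W(U)=\mathrm{Attr}_U(v)\cup W\big(U\setminus\mathrm{Attr}_U(v)\big).$$

Indeed, only $a$ can enter the attractor from outside, and the coalition wins once that happens. By induction on $|U|$, membership in $W(U)$ is a computable Boolean combination of conditions from Lemma 4. ∎

### 4.3 Putting the Steps Together

We use the usual characterisation by punishments (compare [7, Proposition 5]). An execution $\pi$ is the outcome of a finite-state strict ε Nash equilibrium iff it is ultimately periodic and has the following property:

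> For every transition $(s,\delta)$ of $\pi$, every agent $a$, and every $\delta'$ that differs from $\delta$ exactly at $a$, the coalition against $a$ wins from $\tau(s,\delta')$ for the threshold $\mathsf{pay}_a(\pi)+\epsilon$.

For necessity, take the continuation of the profile after $\delta'$. For sufficiency, let all agents follow $\pi$ and answer the first unilateral departure with the corresponding punishment. Finitely many punishments are needed. A deviation that leaves $\pi$ unchanged is harmless, because $\epsilon>0$.

Now enumerate the sets of transitions $E_1\subseteq E_0$ such that $E_1$ is strongly connected and reachable from the initial state within $E_0$. Consider the lassos within $E_0$ whose cycle uses exactly $E_1$. The set $E_1$ determines which goals they satisfy, and positive circulations on $E_1$ describe their quantitative payoffs. By Proposition 2, a first-order sentence expresses that one of these payoffs satisfies the displayed property for all transitions in $E_0$. The theory of $(\mathbb Q,+,<,1)$ is decidable, and Theorem 2 follows. ∎

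## 5 Existence with Unrestricted Memory is Not Arithmetical

**Theorem 3.** *Let strategies be unrestricted, and fix $\epsilon>0$.*

1. *The existence of a strict ε Nash equilibrium is $\Pi^1_1$-hard for two-agent games of type $\mathsf{CRCR}$.*
2. *The existence of a Nash equilibrium is $\Sigma^1_1$-hard for two-agent games of type $\mathsf{RCRC}$.*
3. *Some two-agent game of type $\mathsf{RCRC}$ has a Nash equilibrium but no hyperarithmetical one.*

Let $\mathcal M$ be a nondeterministic two-counter machine. Its counters start at 0, and each transition increments, decrements or zero-tests one of them. Some transitions are accepting. We may assume that every control state has an outgoing transition. A run is *recurrent* if it takes infinitely many accepting transitions. The existence of a recurrent run is $\Sigma^1_1$-hard [2].

We build a contest between Prover (he) and Refuter (she) with weights $w_1,\dots,w_4$. Refuter receives

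$$P=\big(\mathsf{mp}(w_1),\,-\mathsf{mp}(w_2),\,\mathsf{mp}(w_3),\,-\mathsf{mp}(w_4)\big),$$

and Prover receives $-P$.

In each round Prover simulates $\mathcal M$ from the start. Refuter may *settle* after $k$ transitions, $j$ of them accepting. Relative to the scale of the round, she then gains about $5^{-j}$ in the fourth entry. She also loses an amount exponentially small in $k$ in the third entry. To profit, she must let $k$ tend to infinity while $j$ stays bounded along a subsequence.

### 5.1 The contest

Write $\langle x,y,z\rangle=(x+z,\ x+y+z,\ y+z,\ z)$. These are exactly the vectors $v$ with $v_1+v_3=v_2+v_4$. We call $x,y,z$ their *registers*. Edges have weight 0 unless stated otherwise. There are three gadgets.

**Loop.** The owner repeats an edge of a given weight for as long as he or she likes.

**Audit$(\ell)$**, for an integer linear form $\ell$ in the registers. Choose positive integers $\lambda_1,\dots,\lambda_4$ such that

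$$\Lambda(v)=\lambda_2v_2+\lambda_4v_4-\lambda_1v_1-\lambda_3v_3$$

equals $\ell$ on all vectors $\langle x,y,z\rangle$. To find them, express $\ell$ in the $v_i$ and add a large multiple of $v_2+v_4-v_1-v_3$. Let $L=\lambda_1\lambda_2\lambda_3\lambda_4$.

Repeatedly, Refuter either ends the round or picks $i\in\{1,3\}$. In the latter case Prover picks $i'\in\{2,4\}$. One edge then subtracts $L/\lambda_i$ in coordinate $i$ and $L/\lambda_{i'}$ in coordinate $i'$. This leaves $\Lambda$ unchanged.

**Move$(d,\ell)$**, where $\ell(d)<0$. Refuter may go to Audit$(\ell)$. If she does not, Prover either adds $d$ and restarts the gadget, or stops. After he stops, she either goes to Audit$(-\ell)$ or lets the play proceed. The *exact execution* of the move adds the real multiple of $d$ that makes $\ell$ zero.

To *multiply $x$ by $p/q$*, play Move$(\langle-1,1,0\rangle,x)$ and then Move$(\langle p,-q,0\rangle,y)$. To *divide $z$ by 5*, play Move$(\langle0,1,-1\rangle,z)$ and then Move$(\langle0,-5,1\rangle,y)$.

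A round has the following parts. When it ends, a new one starts.

1. **Reset.** Prover has a loop of weight $(0,0,1,0)$ and then one of weight $\langle1,0,0\rangle$. Next, Refuter has a loop of weight $0$ and then one of weight $\langle0,1,0\rangle$.
2. **Initialisation.** Play Move$(\langle0,-1,1\rangle,y)$, Move$(\langle-1,0,1\rangle,x)$ and Move$(\langle1,0,0\rangle,z-x)$. Executed exactly, these turn $\langle M,N,0\rangle$ into $\langle S,0,S\rangle$, where $S=M+N$.
3. **Simulation.** Starting in the initial control state, Prover picks a transition $e$ from the current control state. Register $x$ is multiplied by $f_e/5$. The factor $f_e$ is $1/2$ or $2$ for an increment or decrement of counter 1, is $1/3$ or $3$ for counter 2, and is $1$ for a zero test. If $e$ is accepting, $z$ is divided by 5. Refuter then continues the simulation, checks, or settles.
4. **Check.** Let $\Pi_e$ be $\{3,5\}$ if $e$ zero-tests counter 1, $\{2,5\}$ if it zero-tests counter 2, and $\{2,3,5\}$ otherwise. Refuter may go to Audit$(z-x)$. If she does not, Prover either goes to Audit$(x-z)$, or multiplies $x$ by a prime in $\Pi_e$ and restarts the check.
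5. **Settlement.** Prover has a loop of weight $(0,-1,-1,0)$. Then Refuter has a loop of weight $(-1,0,0,-2)$, and the round ends.

All weights in parts 1 and 2 are non-negative. After $k$ transitions, $j$ of them accepting, with counter values $m_1,m_2$, the exact registers are

$$x=S\,2^{-m_1}3^{-m_2}5^{-k},\qquad y=0,\qquad z=S\,5^{-j}.\tag{2}$$

If the earlier transitions were legal, the last one is legal iff $z/x$ is a product of primes from $\Pi_e$. Repetitions and the empty product are allowed.

Both strategies below track the weight $v$ collected since some moment of the current reset. Each declares a final part of the round *active*, and this part contains everything after the reset. At an active time $t$ of round $n$, each ensures that $v$ differs from the total weight of the play by at most $t/n$ in every coordinate. Inactive edges have non-negative weights. So, in a play with infinitely many rounds,

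$$\mathsf{mp}(w_i)<0\iff\text{for some }\delta>0,\ v_i\le-\delta t\text{ at infinitely many active times }t.\tag{3}$$

Constants in $O(\cdot)$ below depend only on the contest.

### 5.2 A strategy for Prover

**Proposition 3.** *If $\mathcal M$ has a recurrent run, Prover can force $P\preceq0$.*

*Proof.* In round $n$, Prover repeats his first loop until the average of $w_1$ is within $1/n$ of 0. He counts $v$ from the start of his second loop. He repeats that loop $M$ times, where $M$ is at least $n$ times the largest absolute entry of the earlier total weight. The rest of the round is active. When it begins, the average of $w_3$ is within $1/n$ of 0.

He always simulates the same recurrent run. In a check, he multiplies until the exact registers have $x=z$. For each of the finitely many directions $d$, he ends every move with the round's number of additions of $d$ in moves equal to the integer part of the exact amount.

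Thus $v$ stays within $O(1)$ of the exact execution. Outside audits and settlements we have $v_i\ge-O(1)$ for all $i$, and every audit starts with $\Lambda(v)\ge-O(1)$.

In an audit he picks coordinate 2 if this leaves $v_2\ge0$, and coordinate 4 otherwise. Once he picks 4, we have $v_2=O(1)$. Writing $s^-=\max(-s,0)$, invariance of $\Lambda$ gives

$$v_4^-=O(1+v_1^-+v_3^-)\quad\text{throughout every audit}.\tag{4}$$

In a settlement he loops while $v_2>0$. So $v_2\ge-O(1)$ at all active times.

Suppose first that some round never ends. In any of Refuter's three loops we get $P\preceq0$ directly from the weight. In an endless simulation $v$ is bounded, so $P=0$. In an endless audit $\mathsf{mp}(w_2)=0$, while $\mathsf{mp}(w_1)$ and $\mathsf{mp}(w_3)$ are non-positive and not both zero. So $P\prec0$.

Now suppose there are infinitely many rounds. Then $\mathsf{mp}(w_1)\le0$, $\mathsf{mp}(w_2)\ge0$ and $\mathsf{mp}(w_3)\le0$. If $P\succ0$, all three are 0 and $\mathsf{mp}(w_4)<0$. By (3), $v_1^-$ and $v_3^-$ are $o(t)$, whereas $v_4\le-\delta t$ infinitely often for some $\delta>0$.

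By (4), almost all of these times lie in settlements, after Prover's loop. There, with the exact registers $x\le z$ of (2),

$$v_3=-x+O(1),\qquad v_4-2v_1=-(z+2x)+O(1).$$

The second identity gives $\delta t\le3S\,5^{-j}+o(t)$. Since $S\le t$, the number $j$ is bounded along these times, and eventually $S\ge\delta t/4$. The run is recurrent, so $k$ is bounded as well. But $x\ge S\,15^{-k}$, so the first identity contradicts $v_3^-=o(t)$. ∎

### 5.3 A strategy for Refuter

Refuter maintains a finite prefix-closed set $T$ of legal finite runs, initially containing only the empty run. After each simulated transition she considers the sequence $\rho$ of transitions chosen in this round.

- If $\rho$ is illegal, she checks. She goes to Audit$(z-x)$ at the first opportunity at which the exact registers have $x>z$.
- If $\rho$ is legal and not in $T$, she settles and adds $\rho$ to $T$.
- Otherwise she continues.

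Let $T_\infty$ be the union of the sets $T$ along the play.

**Proposition 4.** *These rules extend to a computable strategy with the following property. In every consistent play with $P\preceq0$, the tree $T_\infty$ is infinite and all its infinite branches are recurrent runs.*

*Proof.* In round $n$, Refuter repeats her zero loop until all averages are within $1/n$ of 0. From then on the round is active and she counts $v$. She repeats her next loop $N$ times, where $N$ is at least the time elapsed before it. Exact executions start from $\langle0,N,0\rangle$.

She uses a tolerance $\eta>0$ that depends only on $T$. In Move$(d,\ell)$ she goes to Audit$(\ell)$ when $\ell(v)<-\eta N$. After Prover stops, she goes to Audit$(-\ell)$ if $\ell(v)>\eta N$.

We claim that if $\eta$ is small enough and $N$ large enough, in a way computable from $T$, then the following hold up to the start of the audit or settlement:

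- (a) $v_1,v_3\ge0$;
- (b) $t=O(N)$, and hence $v=O(N)$;
- (c) an audit starts with $\Lambda(v)\le-\eta N$;
- (d) a settlement starts with actual registers satisfying $x\le2N5^{-k}$ and $z+2x\ge N5^{-j}/2$.

Given $T$, only finitely many sequences of moves can occur, because each multiplication in a check at least doubles the exact $x$. Their exact executions scale linearly with $N$. Consider a move that starts with error $\Delta$. Its number of additions exceeds the exact amount by at most $O(\Delta+\eta N+1)$. If it finishes unaudited, it falls short by at most the same bound. By induction, all errors are at most $C_T(\eta N+1)$, for a computable constant $C_T$. They can thus be made an arbitrarily small fraction of $N$.

For (a), the weights are non-negative until initialisation ends. Afterwards the exact values of $x+z$ and $y+z$ are bounded below by a positive multiple of $N$ that depends only on $T$.

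For (b), the exact numbers of additions in the simulation are bounded by geometric series, by (2). The same holds in a check, where a multiplication starts only if $x\le z\le N$. These series sum to $O(N)$ independently of $T$. Errors and auxiliary edges add $O(N)$ once $\eta$ is small and $N$ is large.

For (c), audits started in a move satisfy the bound by her rule. In a check the exact registers never have $x=z$ between multiplications, since the last transition is illegal. So the exact value of the audited form is one of finitely many negative multiples of $N$. Finally, (d) follows from (2). This proves the claim.

In an audit she continues as long as she can keep $v_1,v_3\ge0$. At its end $v_1,v_3=O(1)$, so

$$\lambda_2v_2+\lambda_4v_4\le-\eta N+O(1),\qquad t=O(N).\tag{5}$$

In a settlement she loops until $v_1=0$.

Under this strategy a round can last forever only in one of Prover's three loops, and each of these gives $P\succ0$. So consider a play with infinitely many rounds and $P\preceq0$. We have $\mathsf{mp}(w_1)\ge0$ by (3), and $\mathsf{mp}(w_2)\le0$ because of her zero loop. Hence both are 0.

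The entry $v_3$ can be negative only in a settlement, where $v_3=v_2-x\ge v_2-2\cdot5^{-k}t$ by (d). No run is settled twice, and there are finitely many runs of each length. So (3) gives $\mathsf{mp}(w_3)\ge0$. Since $P\preceq0$, it follows that $\mathsf{mp}(w_4)\ge0$.

If $T_\infty$ were finite, $\eta$ would eventually be constant and all late rounds would end in audits. Then (5) and (3) would make $\mathsf{mp}(w_2)$ or $\mathsf{mp}(w_4)$ negative. So $T_\infty$ is infinite.

Suppose an infinite branch has only $J$ accepting transitions. Each of its non-empty prefixes is settled in some round, and that round ends with

$$v_4=-(z+2x)\le-N5^{-J}/2.$$

If Prover repeats his settlement loop $s$ times, then at the end of that loop $v_2\le O(N)-s$ and $t\le O(N)+s$. As $\mathsf{mp}(w_2)=0$, we have $s=O(N)$ in all late rounds. These rounds therefore end at times $t=O(N)$. By (3), $\mathsf{mp}(w_4)<0$, which is a contradiction. ∎

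### 5.4 Putting the Steps Together

The tree $T_\infty$ is finitely branching. So if $\mathcal M$ has no recurrent run, König's lemma and Proposition 4 show that Refuter forces $P\succ0$. Otherwise Prover forces $P\preceq0$, by Proposition 3.

For part 1 of Theorem 3, apply Lemma 1 with Prover as deviator and $y=(-\epsilon,-\epsilon,-\epsilon,-\epsilon)$. A strict ε Nash equilibrium exists iff $\mathcal M$ has no recurrent run. For part 2, take Refuter as deviator and $y=0$. A Nash equilibrium exists iff $\mathcal M$ has a recurrent run.

For part 3 we use Kleene's theorem that some computable subtree of $\mathbb N^*$ has an infinite branch but no hyperarithmetical one [11, Chapter 16]. Let $\mathcal M$ guess a branch of this tree entry by entry, and take an accepting transition after verifying each prefix. It has recurrent runs, and each of them computes a branch. So the game of part 2 has a Nash equilibrium.

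Any equilibrium computes a strategy of Prover that forces $P\preceq0$. Against the computable strategy of Proposition 4, this strategy enumerates an infinite tree $T_\infty$. The leftmost infinite branch of that tree is a recurrent run that is arithmetical in the equilibrium. Hence the equilibrium is not hyperarithmetical. ∎

## 6 Related Work

The model and the finite-state problem come from [7]. Earlier results on lexicographic mean-payoff objectives are positive. Bloem et al. [4] solve zero-sum lexicographic mean-payoff parity games in any dimension. They take the lower limit of the whole vector in the lexicographic order, whereas we evaluate each objective separately. Bruyère, Meunier and Raskin [5] also evaluate objectives separately, and solve zero-sum games with one reward and one cost. Zero-sum threshold games for lists of rewards alone fall within the decidable class of Velner and Rabinovich [14].

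The closest lower bounds are due to Velner. In [12] he proves that finite-memory synthesis for mean-payoff expressions, which are built with maximum, minimum, sum and negation, is equivalent to Hilbert's tenth problem over ℚ. Section 3 follows his approach of encoding unknowns by frequencies and obtaining bilinear constraints through linear duality. Our addition is that a plain lexicographic order can perform both of the required tests, because its three costs may vanish along different subsequences. The undecidability of Hilbert's tenth problem over ℚ was announced by OpenAI [10]; we use the fixed-size form in [3].

In [13] Velner reduces the halting problem to games with Boolean combinations of mean-payoff conditions and unrestricted memory. The organisation of Section 5 into resets, simulations and challenges comes from that paper. Theorem 3 needs only a lexicographic threshold in four dimensions, and its settlement gadget lifts the bound beyond the arithmetical hierarchy. Expressing ill-foundedness through bounded and unbounded quantities has a precedent in the work of Hummel and Skrzypczak on MSO+U [8].

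The recursion in Proposition 2 combines the bottom-component argument of [12] with Zielonka's decomposition of parity games [15].

## 7 Conclusion

The decidability result of [7] extends to all lists in which rewards precede costs. Given Theorem A, it fails when three costs precede sufficiently many rewards. With unrestricted memory, four alternating objectives already put equilibrium existence outside the arithmetical hierarchy.

Several cases remain open. We have not settled the finite-state problem for one or two costs above rewards, nor the least $m$ in Theorem 1. We have not determined the complexity of the problem in Theorem 2. For unrestricted memory, we do not know whether three quantitative objectives suffice for undecidability.

## References

1. R. Alur, A. Degorre, O. Maler, G. Weiss. On omega-languages defined by mean-payoff conditions. FoSSaCS 2009.
2. R. Alur, T. A. Henzinger. A really temporal logic. *Journal of the ACM* 41(1), 1994.
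3. M. Bhargava, A. Burungale. A Diophantine definition of ℤ in ℚ. Preprint, arXiv:2611.16130, 2026.
4. R. Bloem, K. Chatterjee, T. A. Henzinger, B. Jobstmann. Better quality in synthesis through quantitative objectives. CAV 2009.
5. V. Bruyère, N. Meunier, J.-F. Raskin. Secure equilibria in weighted games. CSL-LICS 2014.
6. K. Chatterjee, L. Doyen, H. Edelsbrunner, T. A. Henzinger, P. Rannou. Mean-payoff automaton expressions. CONCUR 2010.
7. J. Gutierrez, A. Murano, G. Perelli, S. Rubin, T. Steeples, M. Wooldridge. Equilibria for games with combined qualitative and quantitative objectives. *Acta Informatica* 58, 2021. arXiv:2008.05643.
8. S. Hummel, M. Skrzypczak. The topological complexity of MSO+U and related automata models. *Fundamenta Informaticae* 119, 2012.
9. E. Kopczyński. Half-positional determinacy of infinite games. ICALP 2006.
10. OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, 2026.
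11. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
12. Y. Velner. Finite-memory strategy synthesis for robust multidimensional mean-payoff objectives. CSL-LICS 2014. arXiv:1209.1007.
13. Y. Velner. Robust multidimensional mean-payoff games are undecidable. FoSSaCS 2015. arXiv:1410.5703.
14. Y. Velner, A. Rabinovich. Church synthesis problem for noisy input. FoSSaCS 2011.
15. W. Zielonka. Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science* 200, 1998.
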